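# Estimating or Copying: The Limits of SteinGen for High-Temperature Exponential Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A method which generates synthetic graphs from one observed graph has to learn from that graph without reproducing it. SteinGen (Reinert and Xu, 2024) runs Glauber dynamics whose conditional edge probabilities are estimated by counting edges among vertex pairs with equal change statistics. For dense exponential random graph models on $n$ vertices, under the high-temperature assumption of that paper, we determine exactly when this estimator is consistent in mean absolute error. Apart from the edge, the counted subgraphs must all lie in one of six explicit families.

If a connected non-star subgraph with at least five vertices is counted, the estimator returns the observed edge indicator at almost every vertex pair. If a 7-cycle or any connected non-star subgraph with at least nine vertices is counted, then with probability tending to one SteinGen outputs its input unchanged, however long it is run. For a single connected subgraph on $v\ge5$ vertices in which no two leaves share a neighbour, the estimator needs $n^{v-9/2+o(1)}$ independent observed graphs, and this many suffice. The proofs rest on an anti-concentration bound for change statistics, whose exponent is optimal for these subgraphs.

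## 1 Introduction

Synthetic networks stand in for real ones in Monte Carlo tests, in data augmentation, and when the original data cannot be released. To be useful they should resemble draws from the distribution behind the data, and they should differ from the data. These aims are hardest to reconcile when there is only one observed network, because a flexible model can fit that network by memorising it. Chanpuriya et al. (2021, 2023) make this tension precise for generators with independent or partly dependent edges, whose triangle counts are limited by the overlap between generated graphs.

Reinert and Xu (2024) propose a generator, SteinGen, for exponential random graph models (ERGMs). The user specifies a list of subgraph counts. Vertex pairs are grouped by the effect which an edge at the pair would have on these counts, and each pair is re-sampled using the edge frequency in its group. For every ERGM satisfying a high-temperature assumption, their Section 4.1 states that these frequencies are consistent estimators. Their Section 4.2 gives a diversity guarantee: a step of the Glauber dynamics changes the graph with limiting probability $2p(1-p)$, where $p$ is the limiting edge density. The estimator comes from Xu and Reinert (2022), who note that groups may be rarely observed when the statistic is high-dimensional.

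The sizes of the groups depend on how often two vertex pairs lie in exactly the same number of copies of a subgraph. Normal approximations for ERGMs, such as those of Winstein (2025) and Liu et al. (2026), are too coarse to answer this. For Bernoulli random graphs, point probabilities of global subgraph counts are studied by Gilmer and Kopparty (2016), Berkowitz (2018), Fox et al. (2021a), Sah and Sawhney (2022) and Sah et al. (2024). We need such bounds for differences of counts rooted at vertex pairs, with dependent edges. We take from Fox et al. (2021a) the idea of treating different scales by conditioning. For the finest scales we use the decoupling method of Berkowitz (2018) and Sah and Sawhney (2022).

Here we find how far the guarantees for SteinGen extend under the same high-temperature assumption. The estimator is consistent in mean absolute error if and only if the counted subgraphs, apart from the edge, all belong to one of the families

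$$
\{\text{all stars},\ \text{triangle}\},\quad \{\text{2-star},P_4\},\quad \{\text{2-star},C_4\},\quad \{\text{triangle},K_4\},\quad \{\text{paw}\},\quad \{\text{diamond}\}. \tag{1}
$$

The same condition decides whether the first step of SteinGen has limiting diversity $2p(1-p)$. The models in the experiments of Reinert and Xu (2024) satisfy the condition, but their general consistency statement is false. One additional count, such as that of 7-cycles, is enough to make SteinGen return an exact copy of its input with high probability. For a single subgraph on at least five vertices, with no two leaves sharing a neighbour, we also find the exponent of the number of observed networks needed to restore consistency.

The rest of the paper has four sections. Section 2 gives notation and background, and Section 3 describes SteinGen and the quantities by which we assess it. Section 4 proves the anti-concentration bound (Theorem 8), the copying result (Theorem 9), the classification (Theorem 10) and the result for several networks (Theorem 11). Section 5 discusses their scope.

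## 2 Conditional edge probabilities in dense random graphs

**Notation.** A graph on $[n]$ is a vector $x=(x_s)\in\{0,1\}^N$, indexed by the $N=\binom n2$ vertex pairs. Setting coordinate $s$ to 1 or 0 gives $x^{(s,1)}$ or $x^{(s,0)}$, and $\Delta_sh(x)=h(x^{(s,1)})-h(x^{(s,0)})$. For a set $T$ of pairs, $\Delta_T$ is the iterated difference and $V(T)$ is the set of vertices covered by $T$. We write $\|\cdot\|$ for the supremum norm.

A *motif* is a connected graph $H$ with $v=v(H)\ge3$ vertices. The star with $\ell\ge2$ edges is $S_\ell$. The non-star motifs on four vertices are the path $P_4$, the cycle $C_4$, the paw (a triangle with a pendant edge), the diamond ($K_4$ minus an edge) and $K_4$.

Positive constants $c,C$ do not depend on $n$ and may change between occurrences. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. An event holds *with overwhelming probability* if its complement has negligible probability.

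### 2.1 Exponential random graphs

Let $H_1$ be an edge and let $\mathcal H=\{H_2,\dots,H_L\}$ be a fixed non-empty set of non-isomorphic motifs. Suppose that $H_\ell$ has $v_\ell$ vertices and $e_\ell$ edges. Let $t_\ell(x)$ be the number of edge-preserving injections of $H_\ell$ into $x$, divided by $n(n-1)\cdots(n-v_\ell+3)$. For fixed $\beta\in\mathbb R^L$, the observed graph $X$ has distribution

$$q(x)\propto\exp\Big(\sum_{\ell=1}^L\beta_\ell t_\ell(x)\Big).$$

Throughout we make the assumption used by Reinert and Xu (2024).

**Assumption 1.** $\alpha:=\frac12\sum_\ell|\beta_\ell|e_\ell(e_\ell-1)<1$.

With $\Phi(a)=\sum_\ell\beta_\ell e_\ell a^{e_\ell-1}$, the equation $p=(1+\tanh\Phi(p))/2$ then has a unique solution $p\in(0,1)$. Coefficients may be zero, so Bernoulli random graphs are covered for every $\mathcal H$.

The conditional edge probability $q_s(x)=\mathbb P(X_s=1\mid X_{-s}=x_{-s})$ has log-odds $\Delta_s\log q(x)$. Applying $\Delta_T$ to the number of copies of $H$ gives the number of copies in $x\cup T$ which contain $T$. This is at most $Cn^{v-|V(T)|}$, and it is zero if $|V(T)|>v$. Hence, for non-empty $T$,

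$$\|\Delta_T\log q\|\le Cn^{2-|V(T)|},\qquad\text{and so}\qquad c\le q_s\le1-c. \tag{2}$$

### 2.2 The Stein identity and weak dependence

Let $\xi$ have a strictly positive distribution on $\{0,1\}^m$, with conditional probabilities $\pi_a=\mathbb P(\xi_a=1\mid\xi_{-a})$. Conditioning on $\xi_{-a}$ gives the Stein identity

$$\mathbb E(\xi_a-\pi_a)h(\xi)=\mathbb E\,\pi_a(1-\pi_a)\Delta_ah(\xi). \tag{3}$$

Call $\xi$ *weakly dependent* if $\|\Delta_{a'}\pi_a\|\le\alpha_{aa'}$ for a symmetric matrix with zero diagonal and row sums at most $\alpha$. In this case Theorem 4.3 of Chatterjee (2005) gives

$$\mathbb P(|h(\xi)-\mathbb Eh(\xi)|\ge u)\le2\exp\Big(-\frac{(1-\alpha)u^2}{\sum_a\|\Delta_ah\|^2}\Big). \tag{4}$$

If $\tilde\xi$ is another random vector, with conditional probabilities $\tilde\pi_a$, then Theorem 2.1 of Reinert and Ross (2019) gives

$$|\mathbb Eh(\xi)-\mathbb Eh(\tilde\xi)|\le\frac{\sum_a\|\Delta_ah\|}{1-\alpha}\;\mathbb E\max_a|\pi_a(\tilde\xi)-\tilde\pi_a(\tilde\xi)|. \tag{5}$$

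The graph $X$ is weakly dependent, and it remains so after conditioning on any set of pairs. To see this, take $\alpha_{ss'}=\frac14\sum_\ell|\beta_\ell|\Delta_s\Delta_{s'}t_\ell(K_n)$ and note that $\sum_{s'\ne s}\Delta_s\Delta_{s'}t_\ell(K_n)\le2e_\ell(e_\ell-1)$.

An *extension count* is specified by a graph $G$, a set of roots in $G$, and an injection of the roots into $[n]$. It counts the extensions to an injection of $V(G)$ under which every edge having a non-root endpoint maps to an edge of $x$. Put $\eta=n^{-1/2}\log n$.

**Lemma 1.** *Fix $M$. With overwhelming probability the following hold.*

1. *Every extension count with at most $M$ vertices equals $(p^e+O(\eta))n^u$, where $u$ is the number of non-roots and $e$ is the number of edges having a non-root endpoint. Also $\max_s|q_s(X)-p|=O(\eta)$.*
2. *For every set of at most $M$ vertices, each pattern of adjacencies to this set is realised by at least $cn$ other vertices.*

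*Proof.* Let $h$ be an extension count divided by $n^u$. Then $\|\Delta_ah\|\le C/n$ for the $O(n)$ pairs meeting a root, and $\|\Delta_ah\|\le C/n^2$ for the others. By (4), $h$ is within $\eta$ of its mean with overwhelming probability. This holds both for $X$ and for a Bernoulli graph $Z$ with edge probability $p$.

Clearly $\mathbb Eh(Z)=p^e+O(1/n)$. Up to a factor $1+O(1/n)$, each $\Delta_st_\ell$ is a sum of $2e_\ell$ such functions with $e=e_\ell-1$. So with overwhelming probability all the log-odds at $Z$ are $2\Phi(p)+O(\eta)$, and therefore $\mathbb E\max_s|q_s(Z)-p|=O(\eta)$. Now (5) gives $\mathbb Eh(X)=p^e+O(\eta)$, and a union bound proves part 1.

For part 2, reveal the adjacencies of the other vertices one vertex at a time. By (2), each has the required pattern with conditional probability at least $c^M$. A Chernoff bound and a union bound finish the proof. ∎

## 3 SteinGen: estimating the dynamics by counting

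Let $Y_s^H(x)$ be the number of copies of $H$ in $x^{(s,1)}$ which contain $s$, and put $Y_s=(Y_s^H)_{H\in\mathcal H}$. Up to scaling and the constant edge coordinate, $Y_s$ is the change statistic $\Delta_st$. It does not depend on $x_s$, and it determines $q_s$. The *cell* of $s$ and the estimator of Reinert and Xu (2024, Algorithm 1) are

$$\mathcal C_s(x)=\{s':Y_{s'}(x)=Y_s(x)\},\qquad \widehat q_s(x)=\frac1{|\mathcal C_s(x)|}\sum_{s'\in\mathcal C_s(x)}x_{s'}.$$

SteinGen starts from $X(0)=X$. To pass from $X(r)$ to $X(r+1)$, it picks a pair $s$ uniformly at random and makes it an edge with probability $\widehat q_s(X(r))$, and a non-edge otherwise. Its variants recompute the frequencies less often, or never.

We assess the estimator by

$$\mathrm{err}_n=\mathbb E|\widehat q_s(X)-q_s(X)|,\qquad \mathrm{div}_n=\mathbb E|\widehat q_s(X)-X_s|.$$

By symmetry neither depends on $s$. We call the estimator *consistent* if $\mathrm{err}_n\to0$. The quantity $\mathrm{div}_n$ is the expected Hamming distance between $X(0)$ and $X(1)$.

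**Lemma 2.** $\mathrm{div}_n=2p(1-p)-2\,\mathbb E(\widehat q_s-q_s)^2+o(1)$.

*Proof.* Summing over each cell gives $\sum_s\widehat q_s=\sum_sx_s$ and $\sum_s|\widehat q_s-x_s|=2\sum_s\widehat q_s(1-\widehat q_s)$. Thus $\mathbb E\widehat q_s\to p$ and $\mathrm{div}_n=2p(1-p)-2\mathbb E(\widehat q_s-p)^2+o(1)$. By Lemma 1 we may replace $p$ by $q_s$ inside the square. ∎

Our bounds on the cell sizes use the following parameter.

**Definition 3.** For a motif $H$, let $k(H)$ be the largest number of vertices in a component which remains after deleting both endpoints of an edge of $H$.

**Lemma 4.** *If $H$ is not a star and $v\ge4$, then $k(H)\ge v/2$. If no two leaves of $H$ share a neighbour, then $k(H)=v-2$.*

*Proof.* In the first case $H$ has a spanning tree which is not a star. Its internal vertices form a tree with at least two leaves. Group each of two such leaves with its pendant neighbours in the spanning tree. The two groups are disjoint, each contains an edge, and each has a connected complement. One of the complements has at least $v/2$ vertices.

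In the second case take a depth-first search tree, and let $u$ be the parent of a deepest vertex. As $H$ is not a star, $u$ is not the root. At most one child of $u$ is a leaf of $H$. Let $u'$ be that child if it exists, and any child otherwise. All other children of $u$ have an edge to a proper ancestor of $u$, so $H-\{u,u'\}$ is connected. ∎

## 4 Theoretical analysis

Sections 4.1 and 4.2 bound the probability that two pairs share a cell. The consequences for diversity are in Section 4.3, those for consistency in Section 4.4, and those for several observed networks in Section 4.5.

We begin with a consequence of the Stein identity. Parts 1 and 2 are versions, for dependent variables, of the Littlewood–Offord bounds for almost linear functions in Fox et al. (2021b). Part 3 follows an idea of Röllin and Ross (2015).

**Lemma 5.** *Let $\xi\in\{0,1\}^m$ satisfy $c\le\pi_a\le1-c$ and $\sum_{a'}\|\Delta_a\pi_{a'}\|\le C$ for all $a$. Let $f=f(\xi)$, $w>0$, $y\in\mathbb R$ and $\delta=\mathbb P(\min_a\Delta_af<w)$.*

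1. *We have $\mathbb P(|f-y|\le w)\le Cm^{-1/2}+C\delta$.*
2. *If $\xi$ is weakly dependent and $\|\Delta_af\|\le Cw$ for all $a$, then*
$$\mathbb P(|f-y|\le w)\le Cm^{-1/2}\,\mathbb Ee^{-c(f-y)^2/(mw^2)}+C\delta.$$
3. *If $\xi$ is weakly dependent and $\Delta_af\equiv1$ for all $a$, then*
$$|\mathbb P(f=y)-\mathbb P(f=y+1)|\le Cm^{-3/4}\,\mathbb Ee^{-c(f-y)^2/m}.$$

*Proof.* Put $U_1=\sum_a(1-\pi_a)\xi_a$, $U_0=\sum_a\pi_a(1-\xi_a)$ and $U=U_1-U_0=\sum_a(\xi_a-\pi_a)$. By (3), $\mathbb EU=0$ and $\mathbb EU^2\le Cm$.

Let $\psi$ rise linearly from 0 at $y-2w$ to 1 at $y+2w$, and be constant on either side. If $\Delta_af\ge w$ then $\Delta_a\psi(f)\ge0$. If also $|f-y|\le w$ then $\Delta_a\psi(f)\ge1/4$. Using (3), and Cauchy–Schwarz with $\psi$ or $1-\psi$,

$$cm\,\mathbb P(|f-y|\le w)-Cm\delta\le\mathbb EU\psi(f)\le C\sqrt m\,\min\{\mathbb P(f>y-2w),\mathbb P(f<y+2w)\}^{1/2}.$$

This proves part 1. In part 2, (4) bounds the last factor by $Ce^{-c(\mathbb Ef-y)^2/(mw^2)}$ and gives $\operatorname{Var}f\le Cmw^2$. By Jensen's inequality this exponential is at most $C\,\mathbb Ee^{-c(f-y)^2/(mw^2)}$.

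In part 3, conditioning on $\xi_{-a}$ in each summand gives $\mathbb EU_0\mathbf 1(f=y)=\mathbb EU_1\mathbf 1(f=y+1)$. Also $\mathbb EU_0=\mathbb EU_1\ge cm$, and both variances are at most $Cm$ by (4). Hence

$$|\mathbb P(f=y)-\mathbb P(f=y+1)|\le Cm^{-1/2}\,\mathbb P(|f-y|\le1)^{1/2}\le Cm^{-3/4}e^{-c(\mathbb Ef-y)^2/m},$$

and we apply Jensen's inequality as before. ∎

### 4.1 Change statistics on coarse scales

Fix distinct pairs $s=ij$ and $s'=i'j'$, labelled so that they are disjoint or $i=i'$. Put

$$O=s\cup s',\qquad f_H=Y_s^H-Y_{s'}^H .$$

Let $W$ be the set of vertices outside $O$ which are adjacent to $i$ and $j$ and to no other vertex of $O$. Everything in Sections 4.1 and 4.2 also holds, with the same proofs, when $s'$ is omitted, so that $O=s$ and $f_H=Y^H_s$.

**Lemma 6.** *Suppose that the extension counts of $x$ are as in Lemma 1, with error $o(1)$ in place of $O(\eta)$.*

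1. *For $z\notin O$ we have $\Delta_{jz}f_H=(\lambda_{x_{iz}}+o(1))n^{v-3}$, with constants $0\le\lambda_0\le\lambda_1$ and $\lambda_1>0$. If $H$ is not complete then $\lambda_0>0$. If $H$ contains a triangle then $\lambda_1>\lambda_0$.*
2. *For each $2\le\kappa\le k(H)$ there is a connected graph $F$ on $\kappa$ vertices such that $\Delta_Tf_H\ge cn^{v-2-\kappa}$ whenever $T$ is a copy of $F$ in the complete graph on $W$.*

*Proof.* A *placement* is an injection $\tau:V(T)\cup s\to V(H)$ which maps $s$ and all pairs of $T$ to edges. It is *admissible* if every other pair which it maps to an edge of $H$ is an edge of $x$. Let $e(\tau)$ be the number of edges of $H$ not contained in the range of $\tau$. Then

$$\Delta_TY^H_s=\frac{n^{v-|V(T)\cup s|}}{\operatorname{aut}(H)}\Big(\sum_{\tau\text{ admissible}}p^{e(\tau)}+o(1)\Big).$$

For $T=\{jz\}$ the placements correspond to two-edge paths in $H$. Induced paths are always admissible, and the others are admissible exactly when $x_{iz}=1$. Since $\Delta_{jz}Y^H_{s'}=O(n^{v-4})$, part 1 follows.

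For part 2, choose an edge $uu'$ and a component of $H-\{u,u'\}$ attaining $k(H)$. We may assume that the component contains a neighbour of $u'$. Let $F$ be a connected induced subgraph of the component which has $\kappa$ vertices and contains this neighbour.

Identify placements for $s'$ with placements for $s$ through $i'\leftrightarrow i$, $j'\leftrightarrow j$. All vertices of $W$ are adjacent to $i$ and $j$, so a placement admissible for $s'$ is admissible for $s$. The placement which maps $T$ onto $F$ and $(i,j)$ to $(u,u')$ is admissible for $s$. It is not admissible for $s'$, because $j'$ has no neighbour in $W$. ∎

For an event $\mathcal E$, write

$$Q(f,w;\mathcal E)=\sup_y\mathbb P(|f-y|\le w,\ \mathcal E),$$

and omit $\mathcal E$ when it is the whole space. Multiplying $w$ by $\lambda\ge1$ multiplies $Q$ by at most $2\lambda$.

**Proposition 7.** *Let $H$ be a motif.*

1. *We have $Q(f_H,n^{v-3})\le Cn^{-1/2}$.*
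2. *If $H$ is not complete, then $Q(f_H,n^{v-3};f_{K_3}=0)\le C/n$. If $H$ contains a triangle, then $Q(f_H,n^{v-3};f_{S_2}=0)\le C/n$.*
3. *Suppose that $k(H)\ge2$ and that $\mathcal E$ is determined by the pairs meeting $O$. Then, up to a negligible term,*
$$Q(f_H,n^{v-4};\mathcal E)\le Cn^{-1}Q(f_H,n^{v-3};\mathcal E).$$
*In particular $Q(f_H,n^{v-4})\le Cn^{-3/2}$.*

*Proof.* In each case we reveal all pairs outside a set $A$, chosen by looking only at revealed pairs, and apply Lemma 5 conditionally. By Lemmas 1 and 6, the choice is possible with overwhelming probability, and $\delta$ has negligible mean.

For part 1, let $A$ consist of $\lfloor cn\rfloor$ pairs $jz$ with $z\notin O$ and $X_{iz}=1$. Apply Lemma 5(1) with $w=cn^{v-3}$.

For the first claim of part 2, use pairs with $X_{iz}=0$ instead. They do not affect $f_{K_3}$, so the bound is $Cn^{-1/2}\mathbb P(f_{K_3}=0)$ up to a negligible term. By part 1 this is at most $C/n$.

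For the second claim, choose $\lfloor cn\rfloor$ disjoint couples $(z,z')$ outside $O$ with $X_{iz}=1$ and $X_{iz'}=0$. Reveal the sums $X_{jz}+X_{jz'}$ and all other pairs. By (2), with overwhelming probability a constant fraction of the sums equal 1, and each of these leaves one free bit $X_{jz}$. By (2) again, the conditional log-odds of a bit are bounded and change by $O(1/n)$ when another bit changes. A bit changes $f_H$ by $(\lambda_1-\lambda_0+o(1))n^{v-3}$ and does not change $f_{S_2}$. We conclude as for the first claim.

For part 3, let $A$ consist of $\lfloor cn^2\rfloor$ pairs inside $W$. Use Lemma 6 with $\kappa=2$ and Lemma 5(2) with $w=cn^{v-4}$. Multiply by $\mathbf 1_{\mathcal E}$ and take expectations. Splitting the line into intervals of length $n^{v-3}$ gives

$$\mathbb E\,\mathbf 1_{\mathcal E}\,e^{-c(f_H-y)^2/n^{2(v-3)}}\le CQ(f_H,n^{v-3};\mathcal E),$$

as required. ∎

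### 4.2 Change statistics on fine scales

A pair disjoint from $O$ moves $f_H$ by about $n^{v-4}$. To reach smaller scales we use the interactions between such pairs.

**Theorem 8.** *Under Assumption 1, for every motif $H$ and $k=k(H)$,*

$$Q(f_H,n^{v-2-k})\le n^{1/2-k+o(1)}.$$

*In particular, $\max_y\mathbb P(Y_s^H=y)$ and, for $s\ne s'$, $\mathbb P(Y_s^H=Y^H_{s'})$ are at most $n^{1/2-k+o(1)}$.*

*Proof.* Proposition 7 covers $k\le2$, so let $k\ge3$. Write $f=f_H$, fix $0<\varepsilon<1/12$, and put

$$w_0=n^{v-2-k},\qquad w_1=n^{v-4-3\varepsilon}.$$

Let $B$ consist of the first $\lfloor n^{2/3-\varepsilon}\rfloor$ vertices of $W$, and let $A$ be the set of pairs inside $B$. Reveal all other pairs, and let $\mu$ be the conditional law of $\xi=(X_a)_{a\in A}$.

Changing $\xi$ affects only those extensions which place a non-root in $B$. By Lemma 1, with overwhelming probability $B$ exists and Lemma 6 applies for *every* value of $\xi$. In Steps 1–3 we fix such an outcome of the revealed pairs, and all bounds are uniform in it.

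*Step 1: comparison with independent edges.* By Brouwer's theorem and (2), there is a product law $\nu$ on $\{0,1\}^A$ whose means $p_a\in[c,1-c]$ satisfy $\operatorname{logit}p_a=\mathbb E_\nu\Delta_a\log q$. Then $d\mu/d\nu=e^R/\mathbb E_\nu e^R\le e^R$, for a function $R$ with $\mathbb E_\nu R=0$ and $\mathbb E_\nu\Delta_aR=0$ for all $a$.

Order $A$. The martingale decomposition of $R$ under $\nu$ is

$$R=\sum_a(\xi_a-p_a)\rho_a,\qquad\rho_a=\mathbb E_\nu[\Delta_aR\mid\xi_{a'},\,a'<a].$$

For fixed $\lambda$, Hoeffding's lemma gives $\mathbb E_\nu\exp(2\lambda R-\frac{\lambda^2}2\sum_a\rho_a^2)\le1$. By Cauchy–Schwarz and convexity,

$$(\mathbb E_\nu e^{\lambda R})^2\le\mathbb E_\nu\exp\Big(\frac{\lambda^2}2\sum_a\rho_a^2\Big)\le\max_a\mathbb E_\nu\exp\Big(\frac{\lambda^2}2|A|\rho_a^2\Big).$$

Each $\rho_a$ has mean zero, and $\sum_{a'}\|\Delta_{a'}\rho_a\|^2\le C|B|/n^2$ by (2). Since $|A||B|/n^2\to0$, inequality (4) shows that the right-hand side tends to 1. Hölder's inequality with $\lambda=1/\varepsilon$ now gives, for large $n$ and all events $\mathcal E$,

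$$\mu(\mathcal E)\le2\,\nu(\mathcal E)^{1-\varepsilon}. \tag{6}$$

*Step 2: the characteristic function.* We show that, for a small constant $c_0$,

$$|\mathbb E_\nu e^{\mathrm i\theta f}|\ \text{ is negligible, uniformly for }\ 1/w_1\le|\theta|\le c_0/w_0. \tag{7}$$

Let $\kappa\in\{3,\dots,k\}$ be minimal with $\vartheta:=|\theta|n^{v-2-\kappa}\le c_0$. Let $b\ge1$ be the largest integer with $\vartheta^2b^\kappa\le c_0^2$, so that $\vartheta^2b^\kappa\ge2^{-\kappa}c_0^2$. If $\kappa=3$ then $\vartheta\ge n^{-1+3\varepsilon}$, and if $\kappa\ge4$ then $\vartheta>c_0/n$. In both cases $b\le n^{2/3-2\varepsilon}$.

Take $F$ from Lemma 6 and put $\Lambda=\lceil\log^2n\rceil$. Choose disjoint sets $B_{g,z}\subset B$ of size $b$, for $g\le\Lambda$ and $z\in V(F)$. For an edge $e=zz'$ of $F$, let $A_e$ consist of the pairs joining $B_{g,z}$ to $B_{g,z'}$ for some $g$. It suffices to prove (7) conditionally on all pairs outside these blocks.

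Let $\xi^0,\xi^1$ be independent copies of the remaining variables. For $\omega\in\{0,1\}^{E(F)}$, let $\xi^\omega$ agree with $\xi^{\omega_e}$ on $A_e$. One application of Cauchy–Schwarz for each block gives the decoupling inequality

$$|\mathbb Ee^{\mathrm i\theta f}|^{2^{|E(F)|}}\le\mathbb Ee^{\mathrm i\theta Df},\qquad Df=\sum_\omega(-1)^{|\omega|}f(\xi^\omega).$$

Expand $f=\sum_T\hat f(T)\prod_{a\in T}(\xi_a-p_a)$. Here $\hat f(T)=\mathbb E\Delta_Tf=O(n^{v-2-|V(T)|})$, and $\hat f(T)=0$ if $|V(T)|>v-2$.

The operator $D$ annihilates the term $T$ unless $T$ meets every block. In that case $V(T)$ meets each of the $\kappa$ sets $\bigcup_gB_{g,z}$. If $|V(T)|=\kappa$, then $T$ is a copy of $F$, and it uses a single index $g$ because $F$ is connected. Therefore

$$Df=\sum_{g\le\Lambda}D_g+D_*,\qquad D_g=\sum_T\hat f(T)\prod_{a\in T}(\xi_a^0-\xi_a^1).$$

The last sum runs over the $b^\kappa$ such copies with index $g$, and $D_*$ collects the terms with $|V(T)|>\kappa$.

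We use hypercontractivity in the following form (O'Donnell, 2014, Theorem 10.21). A polynomial of bounded degree in independent bits with means in $[c,1-c]$ has $L^M$-norm at most $C_M$ times its $L^2$-norm.

The $D_g$ are independent and symmetric. Their summands are orthogonal, and the coefficients have exact order $n^{v-2-\kappa}$ by Lemma 6. So $\operatorname{Var}(\theta D_g)$ lies between $cc_0^2$ and $Cc_0^2$, and $\mathbb E(\theta D_g)^4\le Cc_0^4$, with constants independent of $c_0$. For small $c_0$, expanding the cosine gives

$$0\le\mathbb Ee^{\mathrm i\theta D_g}\le1-cc_0^2. \tag{8}$$

By the triangle inequality in $\omega$ and orthogonality in $T$,

$$\mathbb E(\theta D_*)^2\le C\theta^2\sum_{u=\kappa+1}^{v-2}(\Lambda b)^un^{2(v-2-u)}\le C\vartheta^2b^\kappa\,\frac{\Lambda^{\kappa+1}b}{n^2}\le\frac1n .$$

Fix $M$, and replace $e^{\mathrm i\theta D_*}$ by its Taylor polynomial of degree $M-1$. By hypercontractivity this changes $\mathbb Ee^{\mathrm i\theta Df}$ by $O(n^{-M/2})$. The Taylor polynomial is a sum of $n^{O(1)}$ monomials, with coefficients at most $n^{O(1)}$, each involving $O(1)$ variables. These constants depend on $M$. Each monomial shares variables with only $O(1)$ of the $D_g$. By (8), the monomials contribute at most $n^{O(1)}(1-cc_0^2)^{\Lambda-O(1)}$ in total. As $M$ is arbitrary, (7) follows.

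*Step 3: conditional anti-concentration.* Let $\psi\ge\mathbf 1_{[-1,1]}$ be integrable, with Fourier transform supported in $[-c_0,c_0]$. Let $\chi$ be a Schwartz function whose Fourier transform equals 1 on $[-1,1]$. Put $\psi_0=\psi(\cdot/w_0)$ and $\chi_1=w_1^{-1}\chi(\cdot/w_1)$.

The Fourier transform of $\psi_0-\psi_0*\chi_1$ has bounded $L^1$-norm and is supported in the range (7). Thus, up to a negligible term,

$$Q_\nu(f,w_0)\le\sup_y\mathbb E_\nu(\psi_0*\chi_1)(f-y)\le Cw_0\sup_y\mathbb E_\nu|\chi_1(f-y)|\le C\frac{w_0}{w_1}Q_\nu(f,w_1).$$

Lemma 5(1), together with Lemma 6 for $\kappa=2$, gives $Q_\nu(f,w_1)\le C/|B|$. By (6),

$$Q_\mu(f,w_0)\le n^{2-k+O(\varepsilon)}/|B|. \tag{9}$$

*Step 4: removing the conditioning.* Let $\bar f=\mathbb E_\mu f$ and $w_2=n^{v-4}|B|\log n$. By (4), $|f-\bar f|\le w_2$ with overwhelming probability. Up to negligible terms, (9) gives

$$\mathbb P(|f-y|\le w_0)\le\frac{n^{2-k+O(\varepsilon)}}{|B|}\,\mathbb P(|\bar f-y|\le2w_2)\le\frac{n^{2-k+O(\varepsilon)}}{|B|}\,Q(f,3w_2).$$

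By Proposition 7(3), $Q(f,3w_2)\le C|B|n^{-3/2}\log n$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

By Lemma 1, with overwhelming probability $Y^H_s$ lies in a fixed interval of length $O(n^{v-5/2}\log n)$. So the exponent in the bound on $\max_y\mathbb P(Y^H_s=y)$ is optimal whenever $k(H)=v-2$.

### 4.3 Loss of diversity

A pair which is alone in its cell is re-sampled from its own edge indicator. The next result shows that one motif can isolate nearly all pairs, or all of them.

**Theorem 9.** *Let Assumption 1 hold, let $H\in\mathcal H$, and put $k=k(H)$.*

1. *Suppose that $k\ge3$, as holds for every non-star motif with at least five vertices. Then*
$$\mathbb P(\widehat q_s(X)\ne X_s)\le n^{5/2-k+o(1)},$$
*so that $\mathrm{div}_n\to0$ and $\mathrm{err}_n\to2p(1-p)$.*
2. *Suppose that $k\ge5$. This holds for every non-star motif with at least nine vertices, and for every motif with at least seven vertices in which no two leaves share a neighbour. Then, for any schedule of re-estimation,*
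$$\mathbb P\big(X(r)=X\text{ for all }r\ge0\big)\ge1-n^{9/2-k+o(1)}\longrightarrow1 .$$

*Proof.* The sufficient conditions come from Lemma 4. If $\mathcal C_s=\{s\}$ then $\widehat q_s=X_s$. Part 1 follows from Theorem 8, a union bound over $s'$, and Lemma 1.

A union bound over both $s$ and $s'$ shows that all cells are singletons with the probability stated in part 2. On this event every update leaves the graph unchanged, and so every re-estimation returns the same frequencies. ∎

Reinert and Xu (2024) phrase consistency in terms of a specified value of the change statistic, and their estimate is zero when that value is unobserved. This version also fails when $k\ge3$. By Theorem 8, any deterministic sequence of values is observed with probability at most $n^{5/2-k+o(1)}$, whereas the true conditional probability is at least $c$.

### 4.4 Consistency of the estimation

We can now decide consistency for every list of motifs.

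**Theorem 10.** *Under Assumption 1 the following are equivalent:*

1. *$\mathrm{err}_n\to0$;*
2. *$\mathrm{div}_n\to2p(1-p)$;*
3. *$\mathcal H$ is contained in one of the six families in (1).*

*If they hold, then $\mathrm{err}_n\le Cn^{-1/4}\log^2n$. Otherwise $\liminf_n\mathrm{err}_n>0$.*

*Proof.* The first two statements are equivalent by Lemma 2. Let $d$ and $d'$ be the numbers of neighbours of $i$ and $j$ outside $s$, and let $d''$ be the number of common neighbours. Then

$$Y_s^{S_\ell}=\binom d{\ell-1}+\binom{d'}{\ell-1},\qquad Y_s^{K_3}=d''. \tag{10}$$

These statistics do not depend on pairs disjoint from $s$.

Let $H$ be a non-star motif on four vertices. For $a$ disjoint from $s$, the difference $\Delta_aY^H_s$ lies in $\{0,\dots,12\}$ and depends only on the four pairs between $a$ and $s$. Call a pair $a$ disjoint from $O$ a *unit pair* if

- $s$, $a$ and the edges between them form a copy of $H$ in which $j$ has a neighbour in $a$, and
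- there is no edge between $a$ and $O\setminus s$.

For a unit pair, $\Delta_aY^H_s=1$. Also $\Delta_aY^H_{s'}=0$, because $s'$, $a$ and the edges between them are too few to form $H$. Likewise $\Delta_af_{H'}=0$ for any other four-vertex motif $H'$ with at least as many edges as $H$. Since $H$ has a perfect matching, Lemma 1 provides $cn^2$ unit pairs with overwhelming probability.

*Step 1: a second moment bound.* Put $\Theta_y=\sum_s(X_s-q_s)\mathbf 1(Y_s=y)$. As $q_s$ is constant on cells, $N\,\mathrm{err}_n=\sum_y\mathbb E|\Theta_y|$. With $I=\mathbf 1(Y_s=Y_{s'})$, put

$$\Gamma(s,s')=\mathbb E(X_s-q_s)(X_{s'}-q_{s'})I,\qquad\Sigma=\sum_{s,s'}\Gamma(s,s')=\sum_y\mathbb E\Theta_y^2 .$$

Suppose that a deterministic set $\mathcal Y$ contains $Y_s$ with overwhelming probability. By Cauchy–Schwarz, up to a negligible term,

$$\mathrm{err}_n\le\sqrt{|\mathcal Y|\,\Sigma}\,/N. \tag{11}$$

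The diagonal contributes at most $N$ to $\Sigma$. Each of the $O(n^3)$ terms in which $s$ and $s'$ share one vertex is at most $\mathbb EI$. For disjoint $s$ and $s'$, (2) and (3) give

$$\Gamma(s,s')=\mathbb E\,q_s(1-q_s)(X_{s'}-q_{s'})\Delta_sI+O(n^{-2}). \tag{12}$$

*Step 2: stars and the triangle.* Here $\Delta_sI=0$ in (12). By Lemma 1, each of $d,d',d''$ lies with overwhelming probability in a fixed set of size $O(\sqrt n\log n)$.

If $\mathcal H$ contains both a star and the triangle, then $\mathbb EI\le C/n$ by Proposition 7(2). So $\Sigma\le Cn^2$, and we may take $|\mathcal Y|\le Cn^{3/2}\log^3n$. Otherwise $\mathbb EI\le Cn^{-1/2}$ by Proposition 7(1). So $\Sigma\le Cn^{5/2}$, and we may take $|\mathcal Y|\le Cn\log^2n$. In both cases (11) gives the stated rate.

*Step 3: the other five families.* We may assume that $\mathcal H$ contains the four-vertex motif $H$ of the family. By Proposition 7(3), $\mathbb EI\le\mathbb P(|f_H|\le12)\le Cn^{-3/2}$.

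Let $s$ and $s'$ be disjoint. Put $f^0=f_H(X^{(s,0)})$ and $\gamma=\Delta_sY^H_{s'}$. Let $\mathcal E$ be the event that the other coordinate of $Y_s-Y_{s'}$, if there is one, vanishes. Then

$$\Delta_sI=\mathbf 1_{\mathcal E}\big(\mathbf 1(f^0=\gamma)-\mathbf 1(f^0=0)\big).$$

This is zero unless $|f_H|\le12$. So replacing $q_s$ and $q_{s'}$ by $p$ in (12) costs $O(\eta n^{-3/2})$.

Now reveal everything except $\lfloor cn^2\rfloor$ unit pairs. This fixes $X_{s'}$, $\mathcal E$ and $\gamma$, and $f^0$ has unit increments in the remaining variables. By Lemma 5(3) and Proposition 7(1), the main term of (12) is at most

$$Cn^{-3/2}\,\mathbb Ee^{-cf_H^2/n^2}\le Cn^{-3/2}Q(f_H,n)\le Cn^{-2}.$$

Hence $\Sigma\le Cn^2\log n$, and it remains to find $\mathcal Y$ of size $O(n^{3/2}\log^3n)$. If $\mathcal H=\{H\}$, Lemma 1 provides it.

For the three lists with two motifs, condition on the pairs meeting $s$. By (2), changing this conditioning changes the conditional probability of any remaining pair by $O(1/n)$. By (5), each remaining pair therefore has conditional mean $\bar p+O(1/n)$, where $\bar p=\mathbb EX_s$. The statistic $Y^H_s$ is affine in the remaining pairs, with bounded coefficients. By (4), with overwhelming probability and up to errors $O(n\log n)$,

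$$Y_s^{K_4}=\bar p\binom{d''}2,\qquad Y_s^{C_4}=\bar p\,dd',\qquad Y_s^{P_4}=dd'+\bar p\,n(d+d').$$

Moreover $4dd'=(d+d')^2+O(n\log^2n)$ with overwhelming probability. Thus $Y^{K_4}_s$ is within $O(n\log^2n)$ of a function of $Y^{K_3}_s=d''$. Similarly $Y_s^{C_4}$ and $Y_s^{P_4}$ are within this distance of functions of $Y^{S_2}_s=d+d'$. This gives the required $\mathcal Y$, and (11) gives the rate.

*Step 4: lists outside the families have small cells.* Suppose that $\mathcal H$ is contained in none of the six families. If it contains a non-star motif with at least five vertices, Theorem 9 applies.

Suppose next that it contains two non-star four-vertex motifs $H$ and $H'$, where $H'$ has at least as many edges as $H$. Reveal everything except the unit pairs for $H$, which fixes $f_{H'}$. By Lemma 5(1) and Proposition 7(3), $\mathbb P(f_H=f_{H'}=0)\le Cn^{-1}n^{-3/2}$. So $\mathcal C_s=\{s\}$ with probability tending to one, and $\mathrm{err}_n\to2p(1-p)$.

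In the remaining case $\mathcal H$ contains exactly one non-star four-vertex motif $H$, and its other members are stars or the triangle. By inspection of (1), it contains a motif $J$ such that

- (a) $J=K_3$ and $H$ is not complete, or
- (b) $J=S_2$ and $H$ contains a triangle, or
- (c) $J=S_\ell$ with $\ell\ge3$.

Let $\mathcal B$ be the event that $d$ and $d'$ are within $C_0\sqrt n$ of their mean. By (4) we can fix $C_0$ so that $\mathbb P(\mathcal B)\ge1/2$. We claim that, for disjoint $s$ and $s'$,

$$Q(f_H,n;\{f_J=0\}\cap\mathcal B)\le C/n. \tag{13}$$

In cases (a) and (b) this is Proposition 7(2). In case (c), expand (10) around the mean of $d$. On $\mathcal B$, the statistic $Y^J_s$ equals an affine function of $d+d'$ with slope of order $n^{\ell-2}$, up to an error $O(n^{\ell-2})$. So its value leaves $O(1)$ possibilities for $d+d'$. By strict convexity, each of these leaves at most two possibilities for $(d,d')$.

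The pairs meeting $s'$ determine $Y^J_{s'}$. Given these pairs, each value of $(d,d')$ has probability at most $C/n$. This follows by applying Lemma 5(1) first to the pairs $jz$ and then to the pairs $iz$, with $z\notin O$. Hence $\mathbb P(f_J=0,\mathcal B)\le C/n$, which proves (13).

Define

$$\mathcal P_s=\{s':Y^J_{s'}=Y^J_s,\ |Y^H_{s'}-Y^H_s|\le12\}\supseteq\mathcal C_s .$$

By (13) and Proposition 7(3), $\mathbb P(s'\in\mathcal P_s,\mathcal B)$ is $O(n^{-2})$ when $s'$ is disjoint from $s$. It is $O(n^{-3/2})$ for the $O(n)$ other pairs $s'\ne s$. By Markov's inequality there is a constant $M$ such that, with probability at least $1/4$,

$$|\mathcal P_s|\le M\quad\text{and all other members of }\mathcal P_s\text{ are disjoint from }s. \tag{14}$$

*Step 5: small cells cause errors.* We must exclude the possibility that almost every small cell has edge frequency exactly $p$. Call $s$ *unbalanced* in $x$ if $|\mathcal C_s(x)|\le M$ and $\widehat q_s(x)\ne p$. Let $\zeta_n$ be the probability that $s$ is unbalanced in $X$. Only finitely many fractions in $[0,1]$ have denominator at most $M$, so Lemma 1 gives $\mathrm{err}_n\ge c\zeta_n-o(1)$.

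Give a triple $(x,s,a)$, consisting of a graph and two pairs, the weight $q(x)/N^2$. Call it *good* if (14) holds and

- $a$ is disjoint from all members of $\mathcal P_s$,
- $s$, $a$ and the edges between them form a copy of $H$, and
- no edge joins $a$ to another member of $\mathcal P_s$.

By Lemma 1(2), the good triples have total weight at least $c$.

For a good triple, let $x'$ be $x$ with the indicator of $a$ flipped. For pairs disjoint from $a$, the flip changes only the coordinate $Y^H$, and by at most 12. It changes $Y_s^H$ by one, and it leaves the other members of $\mathcal P_s$ unaffected. So the pairs disjoint from $a$ whose statistic in $x'$ equals $Y_s(x)$ are exactly those in $\mathcal C_s(x)\setminus\{s\}$.

Suppose that $s$ is not unbalanced in $x$. Since $x_s\ne p$, the set $\mathcal C_s(x)\setminus\{s\}$ is non-empty and its edge frequency differs from $p$. Let $s'$ be its first member. Then one of the following holds:

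- $s'$ is unbalanced in $x'$;
- some member of $\mathcal C_{s'}(x')$ meets $a$, while fewer than $M$ members do not.

In the second case $a$ meets one of the first $M$ members of $\mathcal C_{s'}(x')$. The triples $(x',s',a)$ with this property have total weight $O(1/n)$.

The map $(x,s,a)\mapsto(x',s',a)$ is at most $M$-to-one, and $q(x)\le Cq(x')$ by (2). Therefore

$$c\le\zeta_n+CM\big(\zeta_n+O(1/n)\big).$$

It follows that $\liminf\zeta_n>0$, and so $\liminf\mathrm{err}_n>0$. ∎

The number of statistics is thus a poor guide to consistency. Any fixed number of star counts can be combined with the triangle count, whereas triangles together with 4-cycles already give an inconsistent estimator.

### 4.5 Estimation from multiple network observations

Reinert and Xu (2024, Appendix B.2) extend SteinGen to $m$ observed networks by forming cells from all $mN$ vertex pairs. Let $\mathrm{err}_{n,m}$ be the mean absolute error of this pooled estimator at a pair of the first network, when the networks are independent copies of $X$.

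**Theorem 11.** *Let Assumption 1 hold with $\mathcal H=\{H\}$, where $H$ has $v\ge5$ vertices and no two of its leaves share a neighbour.*

1. *If $m\le n^{v-9/2-\varepsilon}$ for some fixed $\varepsilon>0$, then $\mathrm{err}_{n,m}\to2p(1-p)$.*
2. *If $m/(n^{v-9/2}\log n)\to\infty$, then $\mathrm{err}_{n,m}\to0$.*

*Proof.* By Lemma 4 and Theorem 8, two pairs have equal statistics with probability at most $n^{5/2-v+o(1)}$, whether they belong to the same network or to different ones. So a given pair is alone in its cell except with probability $mn^{9/2-v+o(1)}$. This proves part 1.

For part 2, the same bound gives $\Sigma\le N+N^2n^{-5/2+o(1)}\le2N$ for large $n$. The sums $\Theta_y$ from different networks are independent, and they have mean zero by (3). Lemma 1 provides $\mathcal Y$ of size $O(n^{v-5/2}\log n)$. As in (11), up to a negligible term,

$$\mathrm{err}_{n,m}\le\frac{\sqrt{|\mathcal Y|\,m\Sigma}}{mN}\le C\Big(\frac{n^{v-9/2}\log n}m\Big)^{1/2},$$

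which tends to zero. ∎

For example, with edges and 5-cycles the threshold is $n^{1/2+o(1)}$ observed networks, and with edges and 7-cycles it is $n^{5/2+o(1)}$.

## 5 Conclusion and discussions

For dense ERGMs satisfying Assumption 1, the counting estimator in SteinGen is consistent exactly for the six families in (1). These include the edge, 2-star and triangle statistics used in the experiments of Reinert and Xu (2024). For every other list, the first step of SteinGen falls short of the diversity of the exact Glauber dynamics. For the motifs in Theorem 9(2), the synthetic network equals the observed network with high probability, which matters whenever the observed network is confidential.

The lower bounds concern estimation by exact matching of change statistics. They do not apply to all estimators: under Assumption 1, the edge density alone estimates every $q_s$ to within $O(\eta)$, by Lemma 1.

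Some questions remain. Theorem 10 and Theorem 9(1) concern the estimate computed from the observed graph, and make no claim about later steps of the chain. We have not shown that seven vertices are necessary for a single motif to force exact copying. Finally, the exponent in Theorem 8 may not be optimal for motifs in which two leaves share a neighbour.

## References

R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527, 2018.

S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. On the power of edge independent graph models. arXiv:2111.00048, 2021.

S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. On the role of edge dependency in graph generative models. arXiv:2312.03691, 2023.

S. Chatterjee. *Concentration inequalities with exchangeable pairs*. PhD thesis, Stanford University, 2005.

J. Fox, M. Kwan and L. Sauermann. Anticoncentration for subgraph counts in random graphs. *Annals of Probability*, 49, 2021a.

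J. Fox, M. Kwan and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. *Mathematical Proceedings of the Cambridge Philosophical Society*, 171, 2021b.

J. Gilmer and S. Kopparty. A local central limit theorem for triangles in a random graph. *Random Structures & Algorithms*, 48, 2016.

H.-L. Liu, S.-H. Liu and D. Lu. Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 29, 2019.

G. Reinert and W. Xu. SteinGen: Generating fidelitous and diverse graph samples. arXiv:2403.18578, 2024.

A. Röllin and N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 21, 2015.

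A. Sah and M. Sawhney. Local limit theorems for subgraph counts. *Journal of the London Mathematical Society*, 105, 2022.

A. Sah, M. Sawhney and D. G. Zhu. Local limit theorem for joint subgraph counts. arXiv:2412.09535, 2024.

V. Winstein. Quantitative central limit theorems for exponential random graphs. Preprint, 2025.

W. Xu and G. Reinert. AgraSSt: Approximate graph Stein statistics for interpretable assessment of implicit graph generators. arXiv:2203.03673, 2022.
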